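# A Lower Bound on the Steady-State Manifold of Smooth Distributed Adaptive Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**— In the distributed adaptive scheme of Imran, Chen, Zhu and Fu, each agent steers its estimate to a manifold on which the uncertainty is cancelled. The uncancelled part is square integrable, which leads to a quadratic gradient condition on the nominal Lyapunov function. In this paper, we determine the cost of improving the exponent two, up to a factor of about two.

For a leader-follower network with a particular linear regressor and $m\ge2$ unknown parameters, consider any $C^1$ controller that keeps exact consensus with bounded states when the parameters are zero. Suppose that, for some $p<2$, the $L_p$ norm of the consensus error is at most a constant times the parameter norm, uniformly over bounded-speed leader paths in the unit ball. Then the controller's steady-state set has dimension at least $\lfloor m^2/4\rfloor$ over a single agent state, whatever the controller's order. Conversely, an exactly initialized distributed scheme attains $p=1$ with at most $m(m+1)/2$ such dimensions and no excitation.

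## I. Introduction

Adaptive control of multi-agent systems (MASs) on directed graphs is difficult because the gradient of a network Lyapunov function is seldom available locally. Several designs avoid this gradient for specific agent models [2], [3]. A general one, based on immersion and invariance [4], was given by Imran, Chen, Zhu and Fu [1]. There, the steady state of each controller is a function of the agent's state and parameters. The uncancelled uncertainty lies in $L_2$, and the nominal network is required to satisfy $\|\partial V/\partial x\|^2\le\sigma\alpha$, where $\alpha$ is the decay rate of $V$. It is natural to ask whether a better manifold can change this exponent.

Faster error decay is known under other conditions. It follows from excitation on an interval [5], [6], or from event-triggered batch identification [7]. Least squares can also be accelerated by forgetting [8] or by fading regularization [9], but without excitation its gain then grows unboundedly.

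Lower bounds come from another research line. Quadratically many bits are needed for sample-efficient streaming regression [10]–[12]. For feasibility problems in dimension $m$, nearly linear memory forces nearly the $\epsilon^{-2}$ queries of gradient descent, provided $\epsilon\ge e^{-m^{o(1)}}$ [13]. For fixed $m$ and $\epsilon\to0$, the recent bound in [14] is polylogarithmic in $1/\epsilon$. For continuous real states, [15] finds the dimension needed to reproduce ridge regression exactly, which leaves open what other estimators can achieve. Our bound is in a different model. It concerns real states, fixed $m$ and every horizon, and it constrains the steady-state set however large the order is.

In this paper, we prove three results.

1. For the integrable regressors of [1], a distributed scheme with bounded gain makes the uncancelled uncertainty absolutely integrable. It needs exact initialization and noise-free measurements. The exponent in the gradient condition can then be any $q\in[2,\infty]$ (Theorem 3.1).
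2. For a linear regressor on $\mathbb R^{m+1}$, consider $C^1$ controllers that keep nominal consensus with bounded states. If the steady-state fiber has dimension below $\lfloor m^2/4\rfloor$, the worst-case small-signal gain from the parameters to the error integrated over $[0,T]$ is at least $c\sqrt T$ (Theorem 4.1). The scheme of [1] attains this rate. This is the main result.
3. For $C^2$ controllers of this kind whose fiber is one point, we find the optimal exponent in a leader-follower network for each regressor simulated in [1] (Section V).

## II. Preliminaries and Motivating Examples

Consider the MAS
$$\dot x_i=f_i(x,t)+d_i,\qquad d_i=h_i(x_i)(w_i-\mu_i),\qquad i=1,\dots,n. \tag{1}$$
Here $w_i\in\mathbb R^{m_i}$ is unknown, $\mu_i$ is the adaptive input, and $d_i$ is called the *residual*. Agent $i$ knows $x_i$ and the value of $f_i$. The nominal field $f$ is locally Lipschitz in $x$ and piecewise continuous in $t$. Each $h_i$ is $C^1$ and, as in [1], *integrable*: $h_i^{\mathsf T}=\partial b_i/\partial x_i$ for some $b_i$. Disagreement is measured by $\|x\|_R=\|Rx\|$. Throughout, $1/p+1/q=1$.

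**Assumption 1** (exponent $q\in[2,\infty]$). There are a $C^1$ function $V$ lying between two class $\mathcal K_\infty$ functions of $\|x\|_R$, a continuous positive definite $\alpha$, and $\sigma>0$ such that
$$\frac{\partial V}{\partial x}f\le-\alpha(\|x\|_R),\qquad \Big\|\frac{\partial V}{\partial x}\Big\|\le\sigma\,\alpha(\|x\|_R)^{1/q}.$$
For $q=\infty$, the last bound is read as $\sigma$.

The scheme of [1] is
$$\mu_i=\hat w_i+\lambda b_i(x_i),\qquad \dot{\hat w}_i=-\lambda h_i^{\mathsf T}f_i,\qquad\lambda>0. \tag{2}$$
It gives $\dot z_i=-\lambda h_i^{\mathsf T}h_iz_i$ for $z_i=w_i-\mu_i$. If $\mu_i(0)=0$, then $\int\|d_i\|^2\le\|w_i\|^2/(2\lambda)$. For $p=q=2$, this yields
$$V(x(t))+\frac12\int_0^t\alpha(\|x\|_R)\le V(x(0))+C\sum_i\|w_i\|^p. \tag{3}$$
In [1], $\alpha$ is of class $\mathcal K_\infty$, but (3) does not use this. The first example shows that (2) can fail for every $q>2$.

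**Example 2.1.** Fix $2<q<\infty$ and let $\psi(e)=e/(1+e^2)^{q/2}$. Take $\dot x_1=0$ and $\dot x_2=-\psi(e)$, where $e=x_2-x_1$. Assumption 1 holds with $V=\int_0^{|e|}\psi^{p-1}$ and $\alpha=\psi^p$. Indeed, $V$ is unbounded because $\psi(e)^{p-1}\sim1/e$.

Now let $x_1=0$ and give agent 2 the regressor $\psi(x_2)$. Under (2),
$$\dot x_2=\psi(x_2)(z-1),\qquad \dot z=-\lambda\psi(x_2)^2z,\qquad z(0)=w.$$
The quantity $z-\ln z+\lambda\int_0^{x_2}\psi$ is constant, and $\int_0^\infty\psi=1/(q-2)$. Suppose $x_2(0)>0$, $w>1$ and $w-\ln w>1+\lambda/(q-2)$. Then $z$ stays above a constant larger than one, so $x_2\to\infty$.

**Example 2.2.** Call a leader path $x_1(t)$ *admissible* if it is continuous and piecewise $C^1$, with $x_1(0)=0$ and $\|x_1\|,\|\dot x_1\|\le1$. Let the follower have $f_2=\dot x_1+x_1-x_2$, so that $\dot e=-e+d_2$. Assumption 1 holds for every finite $q\ge2$ with $V=\|e\|^p$, and $V,\alpha,\sigma$ do not depend on the path. For $e(0)=0$, the estimate (3) becomes
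$$\int_0^\infty\|e\|^p\,dt\le C\|w\|^p. \tag{4}$$

To see whether any design can achieve (4) with $p<2$, we allow the follower an arbitrary controller of arbitrary order $N$:
$$\begin{aligned}\dot\eta&=F(\eta,x_2,x_1,\dot x_1),&\eta(0)&=\eta^0\in\mathbb R^N,\\ \dot x_2&=K(\eta,x_2,x_1,\dot x_1)+h(x_2)w,&x_2(0)&=0.\end{aligned} \tag{5}$$

**Assumption 2.** The maps $F,K,h$ are defined and $C^1$ everywhere. For $w=0$ and every admissible path, $x_2\equiv x_1$ and $\eta$ stays in a bounded set independent of the path.

The *steady-state fiber* $\Xi$ is the closure of the set of values taken by $\eta(t)$ in these $w=0$ runs at instants with $x_1(t)=0$. It is compact, and $\dim\Xi\le N$ denotes its covering dimension. If the controller starts on an invariant manifold that is a graph over the agent states and parameters, then $\Xi$ is one point. This covers (2) with any choice of manifold, as well as the centralized gradient law.

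We say that (5) has *finite $L_p$ gain* if (4) holds, with one constant, for all admissible paths and all $w$ in a neighborhood of zero. Define
$$\Gamma_T=\sup_{x_1(\cdot),\ \|w\|=1}\ \lim_{\epsilon\downarrow0}\frac1\epsilon\int_0^T\|e(t;\epsilon w)\|\,dt,$$
where $e(t;\epsilon w)$ is the error for the parameter $\epsilon w$. The limit exists by differentiability of solutions in parameters. By Hölder's inequality,
$$\text{finite }L_p\text{ gain}\quad\Longrightarrow\quad\Gamma_T=O(T^{1-1/p}). \tag{6}$$

## III. A Distributed Adaptive Scheme with Integrable Residual

The idea is to let the manifold of (2) move with the regressor history. We replace $\lambda$ by a matrix $P_i$ whose eigenvalues leave the value one at a logistic rate once they have been excited, however weakly.

**Theorem 3.1 (Distributed Scheme).** *Consider (1), with integrable $C^1$ regressors, under the controller*
$$\begin{aligned}\mu_i&=\hat w_i+P_ib_i(x_i),\\ \dot P_i&=-P_i(I-P_i)-P_ih_i^{\mathsf T}h_iP_i,&P_i(0)&=I,\\ \dot{\hat w}_i&=P_i(\mu_i-h_i^{\mathsf T}f_i)-\dot P_ib_i(x_i),&\hat w_i(0)&=-b_i(x_i(0)).\end{aligned} \tag{7}$$
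*On the interval of existence, $0<P_i\le I$, $\mu_i=(I-P_i)w_i$, and*
$$\int\|d_i\|^p\,dt\le(m_i\pi/2)^{2-p}\|w_i\|^p,\qquad1\le p\le2. \tag{8}$$
*Under Assumption 1 with any $q\in[2,\infty]$, the estimate (3) holds with $C$ depending only on $q$, $\sigma$ and $\max_im_i$. Moreover, $\|x(t)\|_R\to0$ along every solution defined on $[0,\infty)$. All solutions are so defined if $R$ is nonsingular or $\|f\|\le c(1+\|x\|)$.*

*Proof:* We omit the agent index. The matrix
$$Q(t)=I+\int_0^t\exp(t-s)\,h^{\mathsf T}h\,ds$$
satisfies $\dot Q=Q-I+h^{\mathsf T}h$. So $Q^{-1}$ solves the equation for $P$, and $0<P=Q^{-1}\le I$. From (7),
$$\dot\mu=P\mu+Ph^{\mathsf T}h(w-\mu),\qquad\mu(0)=0.$$
The function $(I-P)w$ solves the same equation. Hence $\mu=(I-P)w$ and $d=hPw$. Since $\frac{d}{dt}w^{\mathsf T}Pw\le-\|d\|^2$, we obtain (8) for $p=2$.

For $p=1$, take $\epsilon>0$ and let
$$\varphi(s)=\int_0^s\frac{du}{2\sqrt{u(1-u)+\epsilon}},$$
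so that $0\le\varphi\le\pi/2$ on $[0,1]$. At a given time, let $u_j$ be orthonormal eigenvectors of $P$ with eigenvalues $\lambda_j$, and put $a_j=\lambda_j(1-\lambda_j)$. The arithmetic-geometric mean inequality gives
$$\begin{aligned}-\frac d{dt}\operatorname{tr}\varphi(P)&=-\operatorname{tr}\big(\varphi'(P)\dot P\big)=\sum_j\frac{a_j+\|hPu_j\|^2}{2\sqrt{a_j+\epsilon}}\\&\ge\sum_j\|hPu_j\|-\frac{m\sqrt\epsilon}{2}\ \ge\ \|hP\|-\frac{m\sqrt\epsilon}{2}.\end{aligned}$$
Integrating over $[0,t]$ and letting $\epsilon\to0$ shows $\int_0^t\|hP\|\le m\pi/2$. This is (8) for $p=1$. The other cases follow from $\int\|d\|^p\le(\int\|d\|)^{2-p}(\int\|d\|^2)^{p-1}$.

Under Assumption 1, Young's inequality gives
$$\dot V\le-\tfrac12\alpha(\|x\|_R)+2^{p-1}\sigma^p\sum_i\|d_i\|^p,$$
which proves (3). The last term is integrable, so $V$ has a limit along any solution on $[0,\infty)$. A positive limit would eventually keep $\|x\|_R$ in a compact subset of $(0,\infty)$, contradicting $\int\alpha<\infty$.

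Finally, $x$ is bounded on bounded intervals, by (3) if $R$ is nonsingular, and by (8) and Gronwall's inequality if $f$ has linear growth. So is $\hat w=\mu-Pb(x)$. ∎

**Remark 3.1.** The estimate $(I-P)w$ is least squares with fading regularization, an idea found in [8], [9]. What (7) adds is a realization with bounded gain and no state derivative, together with the uniform bound (8). Unlike (2), it depends on its initialization. An error $\delta$ in $\mu(0)$ adds $\exp(t)P\delta$ to $\mu$, which grows in unexcited directions. No robustness to noise is claimed.

## IV. A Lower Bound on the Steady-State Manifold

The fiber of (7) is parameterized by $P$, so its dimension is at most $m(m+1)/2$. We now show that quadratically many dimensions are necessary. Let the agent state be $\operatorname{col}(s,y)\in\mathbb R^m\times\mathbb R$, and take
$$h(s,y)=\begin{bmatrix}yI_m\\ s^{\mathsf T}\end{bmatrix}. \tag{9}$$
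This regressor is linear, and it is integrable with $b=ys$.

**Theorem 4.1 (Lower Bound).** *Let $m\ge2$. Consider (5) with (9) under Assumption 2. If $\dim\Xi<\lfloor m^2/4\rfloor$, there is $c>0$, depending on the controller, such that*
$$\Gamma_T\ge c\sqrt T\quad\text{for every integer }T\ge1.$$
*In particular, the controller has finite $L_p$ gain for no $p\in[1,2)$.*

The proof uses two lemmas. The first says that regressors which annihilate $w$ can be remembered only through $\Xi$. The second says that a fiber of low dimension cannot keep track of their kernel. Zero-label histories play a related role in [15], and half-dimensional subspaces in [10]. The final accounting, in which a step of size $r$ gains order $r$ and costs order $r^2$, is borrowed from balancing games [16], [17].

A *block* is a smooth admissible path on $[0,1]$ that vanishes near both ends. Fix a family of blocks depending continuously, in the $C^1$ norm, on a parameter $A$ in a compact set.

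For $w=0$ and $\xi\in\Xi$, the solution from $(\eta,x_2)=(\xi,0)$ along block $A$ has $x_2\equiv x_1$ and ends at a controller state $G(\xi,A)\in\Xi$. For reachable $\xi$, this follows by appending the block to a path that reaches $\xi$. It extends to the closure by boundedness and continuous dependence. The map $G$ is continuous.

Along such a solution, the variational equation for $\theta=\operatorname{col}(\theta_\eta,\theta_x)$ is
$$\dot\theta=J(t)\theta+\operatorname{col}\big(0,\,h(x_1(t))w\big), \tag{10}$$
where $J=\partial(F,K)/\partial(\eta,x_2)$. If $\theta(0)=0$ and $\theta_x\equiv0$, the first block row of (10) gives $\theta_\eta\equiv0$. Therefore
$$\theta(0)=0,\quad\theta_x\equiv0\quad\Longrightarrow\quad h(x_1)w\equiv0. \tag{11}$$

Let $S_\tau(\xi;\theta^0,w)$ be the maximum of $\int_0^\tau\|\theta_x\|$ over all sequences of $\tau$ blocks, starting from $\xi$ with $\theta(0)=\theta^0$. It is continuous, and it is a seminorm in $(\theta^0,w)$ because (10) is linear. For any first block $A$,
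$$S_{\tau+1}(\xi;0,w)\ge\int_0^1\|\theta_x\|\,dt+S_\tau\big(G(\xi,A);\theta(1),w\big). \tag{12}$$
From $\xi=\eta^0$ and $\theta(0)=0$, we have $e(t;\epsilon w)=\epsilon\theta_x(t)+o(\epsilon)$ uniformly on $[0,T]$. Since $J$ is uniformly bounded,
$$S_T(\eta^0;0,w)\le\Gamma_T\|w\|<\infty. \tag{13}$$

So far the regressor was arbitrary. For (9), let $k=\lfloor m/2\rfloor$ and $D=k(m-k)=\lfloor m^2/4\rfloor$. Choose a smooth $\phi:[0,1]\to\mathbb R^{m-k}$ with linearly independent components, vanishing near both ends, with $\|\phi\|,\|\dot\phi\|\le1$. We use the blocks
$$x_1(t)=\operatorname{col}(A^{\mathsf T}\phi(t),0),$$
where $A\in\mathbb R^{(m-k)\times m}$ has operator norm at most one. Along them, $h(x_1)w=\operatorname{col}(0,\phi^{\mathsf T}Aw)$.

Identify $\mathbb R^D$ with the $(m-k)\times k$ matrices $B$ under the Frobenius norm. Let $w_1(B),\dots,w_k(B)$ be the columns of $\operatorname{col}(I_k,B)$, and put
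$$\langle B\rangle=\sqrt{1+\|B\|^2},\qquad A_B=\frac{[-B\ \ I]}{\langle B\rangle},\qquad g_\tau(\xi,B)=\sum_{j=1}^kS_\tau(\xi;0,w_j(B)).$$
The operator norm of $A_B$ is at most one. Write $H(\xi,B)=G(\xi,A_B)$.

**Lemma 4.1.** *There is $c_0>0$ with $c_0\le\Gamma_1$ such that, for all $\tau\ge0$, $\xi\in\Xi$ and every bounded random $B$ with mean $\bar B$,*
$$g_\tau(H(\xi,\bar B),\bar B)\le\mathbb E\,g_{\tau+1}(\xi,B)-\frac{c_0}{\langle\bar B\rangle}\,\mathbb E\|B-\bar B\|.$$

*Proof:* Solve (10) on one block from $\theta(0)=0$, with $Aw$ replaced by a free vector $u$. The solution is linear in $u$ and continuous in $(\xi,A)$. The argument for (11), with the independence of the components of $\phi$, shows that $\theta_x\not\equiv0$ for $u\ne0$. By compactness, $\int_0^1\|\theta_x\|\ge c_0\|u\|$ for some $c_0>0$. Taking $\|Aw\|=\|w\|=1$ gives $c_0\le\Gamma_1$.

Write $\theta(1)=\Theta u$ and take $A=A_{\bar B}$. The vector $u_j=Aw_j(B)$ is column $j$ of $(B-\bar B)/\langle\bar B\rangle$, so it has mean zero. By (12) and Jensen's inequality,
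$$\begin{aligned}\mathbb E\,S_{\tau+1}(\xi;0,w_j(B))&\ge c_0\mathbb E\|u_j\|+\mathbb E\,S_\tau\big(H(\xi,\bar B);\Theta u_j,w_j(B)\big)\\&\ge c_0\mathbb E\|u_j\|+S_\tau\big(H(\xi,\bar B);0,w_j(\bar B)\big).\end{aligned}$$
Summing over $j$ proves the claim, because the sum of the column norms is at least the Frobenius norm. ∎

Call a closed set $Z\subset\Xi\times\mathbb R^D$ *essential* if every continuous $\Phi:Z\to\mathbb R^D$ with $\Phi(\xi,B)-B$ bounded has a zero. By Brouwer's theorem, a closed set containing $\{\xi\}\times\mathbb R^D$ is essential. Taking $\Phi=B$ shows that every essential set contains a point $(\xi,0)$.

Call a random $B$ with mean $\bar B$ *$r$-spread* if $\|B-\bar B\|\le10r$ almost surely and $\mathbb E\|B-\bar B\|\ge r/4$. The next lemma is proved in the appendix.

**Lemma 4.2.** *Let $\Xi$ be a compact metric space with $\dim\Xi<D$, let $H:\Xi\times\mathbb R^D\to\Xi$ be continuous, and let $r>0$. Let $Z$ be essential, $O\supset Z$ open, and $Z'$ closed. Suppose that $(H(\xi,\bar B),\bar B)\in Z'$ whenever $\xi\in\Xi$, $B$ is $r$-spread, and $(\xi,B)\in O$ almost surely. Then $Z'$ is essential.*

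*Proof of Theorem 4.1:* Fix $T$ and set
$$\Lambda=k\Gamma_T\ge c_0,\qquad r=\frac{c_0}{40\Lambda},\qquad\gamma=\frac{c_0r}{24}.$$
For $\nu=0,\dots,T$, define
$$U_\nu(B)=\Lambda\langle B\rangle-\frac{\nu\gamma}{\langle B\rangle},\qquad Z_\nu=\{(\xi,B):g_{T-\nu}(\xi,B)\le U_\nu(B)\}.$$
If $Z_\nu$ is essential, it contains a point $(\xi,0)$. Since $g_{T-\nu}\ge0$, this implies
$$\nu\gamma\le\Lambda. \tag{14}$$
We show by induction that every $Z_\nu$ is essential. By (13) and $\|w_j(B)\|\le\langle B\rangle$, the set $Z_0$ contains $\{\eta^0\}\times\mathbb R^D$.

Suppose $Z_\nu$ is essential and $\nu<T$. The Hessians of $\langle B\rangle$ and $-1/\langle B\rangle$ are both at most $I/\langle B\rangle$. By (14), the Hessian of $U_\nu$ is at most $2\Lambda I/\langle B\rangle$. Let
$$O=\{(\xi,B):g_{T-\nu}(\xi,B)<U_\nu(B)+\gamma/\langle B\rangle\}.$$
Take an $r$-spread $B$ with $(\xi,B)\in O$ almost surely, and put $\delta=\mathbb E\|B-\bar B\|$. Since $10r\le1/4$ and $\langle\cdot\rangle$ is 1-Lipschitz, $\langle\cdot\rangle\ge\langle\bar B\rangle/2$ on the segment from $\bar B$ to $B$. Taylor's formula gives
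$$\mathbb E\,U_\nu(B)\le U_\nu(\bar B)+\frac{2\Lambda}{\langle\bar B\rangle}\mathbb E\|B-\bar B\|^2\le U_\nu(\bar B)+\frac{c_0\delta}{2\langle\bar B\rangle}.$$
Now $c_0\delta/2\ge c_0r/8=3\gamma$, so Lemma 4.1 yields
$$g_{T-\nu-1}(H(\xi,\bar B),\bar B)\le U_\nu(\bar B)+\frac{2\gamma-c_0\delta/2}{\langle\bar B\rangle}\le U_{\nu+1}(\bar B).$$
By Lemma 4.2, $Z_{\nu+1}$ is essential.

For $\nu=T$, (14) reads $Tc_0^2\le960\Lambda^2$. Hence $\Gamma_T\ge c_0\sqrt T/(31k)$. The last assertion follows from (6). ∎

**Corollary 4.1.** *For the regressor (9) with $m\ge2$, let $D_p$ be the least $\dim\Xi$ among controllers (5) that satisfy Assumption 2 and have finite $L_p$ gain. Then $D_2=0$, while*
$$\lfloor m^2/4\rfloor\le D_p\le m(m+1)/2\qquad\text{for every }1\le p<2.$$
*Order $m$ suffices for $p=2$. For $1\le p<2$, the least order lies between $\lfloor m^2/4\rfloor$ and $m(m+3)/2$.*

*Proof:* The lower bounds follow from Theorem 4.1. For the upper bounds, apply (2) and (7) in Example 2.2, where $\|e\|_{L_p}\le\|d_2\|_{L_p}$. For $w=0$, both give $\mu\equiv0$ and bounded states, with $\hat w=0$ whenever $x_2=0$. ∎

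**Remark 4.1.** Boundedness cannot be dropped from the order bound. In (2), let $\dot\lambda=\lambda$ with $\lambda(0)=1$, and add $-\lambda b$ to $\dot{\hat w}$. Then $\int\exp(t)\|d\|^2\le\|w\|^2/2$. So an exploding gain achieves $p=1$ with $m+1$ states.

## V. Networks of Second-Order Agents

We now consider the agents of [1, Sec. IV], with scalar position $y_i$ and velocity $v_i$:
$$\dot y_i=v_i,\qquad\dot v_i=\alpha_1y_i+\alpha_2v_i+\zeta_i(v_i)w_i+u_i. \tag{15}$$
Their regressors are integrable, with $b_i=\int_0^{v_i}\zeta_i^{\mathsf T}$. Let $L_i$ be row $i$ of the Laplacian. If the graph has a directed spanning tree, [1, Sec. IV] provides gains $\gamma_1,\gamma_2$ such that the input
$$u_i=-\gamma_1L_iy-\gamma_2L_iv-\zeta_i(v_i)\mu_i \tag{16}$$
gives $R\dot x=\bar ARx+Rd$. Here $\bar A$ is Hurwitz and $\ker R$ is the consensus subspace.

**Corollary 5.1.** *Let the graph have a directed spanning tree, and let each $\zeta_i$ be $C^1$, possibly unbounded. Under (16) and (7), the agents (15) reach consensus, and*
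$$\int_0^\infty\|x\|_R\,dt\le C\Big(\|x(0)\|_R+\sum_im_i\|w_i\|\Big),$$
*where $C$ does not depend on the regressors.*

*Proof:* The nominal field is linear, so solutions exist for all time by (8) and Gronwall's inequality. The state of a Hurwitz system with an integrable input is integrable and tends to zero. The bound follows from (8) with $p=1$. ∎

In general, a manifold that is a graph cannot give such a bound when the leader may move freely. In what follows, admissible paths $x_1=(y_1,v_1)$ are also required to satisfy $\dot y_1=v_1$. Assumption 2, $\Xi$ and the gains refer to these paths.

**Theorem 5.1.** *Consider (5) with $h=\operatorname{col}(0,\zeta(v))$ under Assumption 2. Let $F,K$ be $C^2$ and let $\Xi$ be one point. Suppose that $\zeta(v)w^*=v^j+O(|v|^{j+1})$ as $v\to0$, for some $w^*$ and some odd $j$. Then $\Gamma_T\ge cT^{1/(j+1)}$ for some $c>0$ and all integers $T\ge1$. Hence finite $L_p$ gain requires $p\ge1+1/j$.*

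*Proof:* Fix a smooth scalar $\phi\not\equiv0$ vanishing near $0$ and $1$. Use the blocks $\epsilon(\phi,\dot\phi)$ with $|\epsilon|\le\epsilon_0$. Let $\theta^\epsilon$ solve (10) from zero with $w=w^*$. The Jacobian along the block is $J_0(t)+O(\epsilon)$, so
$$\theta^\epsilon=\epsilon^j\theta^*+O(|\epsilon|^{j+1}),$$
where $\dot\theta^*=J_0\theta^*+\operatorname{col}(0,0,\dot\phi^j)$ and $\theta^*(0)=0$. As in (11), $\theta_x^*\not\equiv0$. Thus $\int_0^1\|\theta_x^\epsilon\|\ge c_1|\epsilon|^j$ with $c_1>0$, if $\epsilon_0$ is small.

Omit $\xi$ and put $s_\tau=S_\tau(0,w^*)$. This sequence is nondecreasing, with $s_0=0<s_1$. For $\tau<T$, (12) gives
$$S_\tau(\theta^\epsilon(1),0)\le S_\tau(\theta^\epsilon(1),w^*)+s_\tau\le2s_T.$$
Choose among the vectors $\theta^\epsilon(1)$ a basis of their span. On that span, $S_\tau(\theta,0)\le C_1s_T\|\theta\|$, with $C_1$ independent of $\tau$ and $T$.

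Since $j$ is odd, the mean $\bar\theta$ of $\theta^\epsilon(1)$ and $\theta^{-\epsilon}(1)$ is $O(\epsilon^{j+1})$. For $0<\epsilon\le\epsilon_0$, averaging (12) over the two signs gives
$$s_{\tau+1}\ge c_1\epsilon^j+S_\tau(\bar\theta,w^*)\ge s_\tau+c_1\epsilon^j-C_2s_T\epsilon^{j+1}.$$
Enlarge $C_2$ so that $c_1/(2C_2s_1)\le\epsilon_0$, and take $\epsilon=c_1/(2C_2s_T)$. Summing over $\tau<T$ yields
$$s_T^{j+1}\ge\frac{c_1}{2}\Big(\frac{c_1}{2C_2}\Big)^jT.$$
The claims follow from (13) and (6). ∎

**Remark 5.1.** These exponents are attained. Give the follower the nominal acceleration $a=\dot v_1-(y_2-y_1)-(v_2-v_1)$, so that $e$ is the state of a Hurwitz system driven by the residual. For $j=1$, the scheme (2) gives $p=2$. For $\zeta=v^j$, take $\mu=\hat w+v_2^2/2$ with $\dot{\hat w}=-v_2a$ and $\hat w(0)=0$. Then $\dot z=-v_2^{j+1}z$, and for $p=1+1/j$,
$$\int\|d\|^p=\int v_2^{j+1}|z|^p\le|w|^p/p.$$

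The table lists the least $p\ge1$ with finite gain in this leader-follower network, for the three regressors simulated in [1]. For the constant regressor, (2) already gives exponential decay.

| Regressor $\zeta(v)$ | Best $C^2$ design with one-point fiber | Scheme (7) |
|---|---|---|
| $1$ | $1$ | $1$ |
| $v^3$ | $4/3$ | $1$ |
| $[v^3\ \ 1\ \ v]$ | $2$ | $1$ |

## VI. Conclusion

For the regressor (9), among $C^1$ controllers that keep nominal consensus with bounded states, no redesign of the manifold in [1] as a graph gives finite $L_p$ gain with $p<2$. Any such improvement needs at least $\lfloor m^2/4\rfloor$ additional steady-state dimensions, and $m(m+1)/2$ suffice for $p=1$ under exact initialization. The gap between the two constants remains open. The lower bounds concern the uniform estimate (4). They do not exclude convergence without such an estimate, and they do not cover nonsmooth controllers.

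## VII. Appendix

We use two results on compact metric spaces from [18].

- **(D1)** If $Y\to\Xi$ is continuous with finite fibers, then $\dim Y\le\dim\Xi$ (a case of Theorem VI 7).
- **(D2)** If $\dim Y<D$, every continuous map $Y\to\mathbb R^D$ is a uniform limit of continuous maps without zeros (Theorem VI 1).

*Proof of Lemma 4.2:* Suppose $\Phi:Z'\to\mathbb R^D$ is continuous, has no zero, and $\Phi-B$ is bounded. We construct a map on $Z$ with the same properties, which is a contradiction.

*Step 1: collapse isolated clusters.* Choose a continuous $\chi:\Xi\times\mathbb R^D\to[0,1]$ that equals one on $Z$ and has closed support $E\subset O$. For $(\xi,B)\in Z$, let $a(\xi,B)$ be the center of mass of the density $\chi(\xi,\cdot)$ on the closed ball of radius $2r$ about $B$. It is continuous, and $\|a-B\|\le2r$. Hence $\kappa(\xi,B)=(\xi,a(\xi,B))$ is proper and maps closed sets to closed sets.

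The set $Z$ is the union of the closed sets
$$\begin{aligned}Z^0&=\{(\xi,B)\in Z:\chi(\xi,B')=0\text{ for all }B'\text{ with }r\le\|B'-B\|\le2r\},\\ Z^1&=\{(\xi,B)\in Z:(\xi,B')\in E\text{ for some }B'\text{ with }r\le\|B'-B\|\le2r\}.\end{aligned}$$
Let $(\xi,B),(\xi,\tilde B)\in Z^0$ with $\|B-\tilde B\|\le r$. A point of positive density within $2r$ of $B$ is within $r$ of $B$, and hence within $2r$ of $\tilde B$. The converse also holds, so $a(\xi,B)=a(\xi,\tilde B)$.

Thus $a(\xi,\cdot)$ takes finitely many values on each bounded part of a fiber of $Z^0$. By (D1), every compact subset of $\kappa(Z^0)$ has dimension less than $D$.

*Step 2: define a map on $\kappa(Z^1)$.* Let $\chi_1\ge0$ be continuous and positive exactly on $O$. For $(\xi,a)\in\kappa(Z^1)$, draw $(u,u')$ with density proportional to $\chi_1(\xi,a+u)\chi_1(\xi,a+u')$ on the fixed open set
$$\|u\|<5r,\qquad\|u'\|<5r,\qquad\|u-u'\|>r/2.$$
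The total mass is positive. Indeed, the points $B,B'$ in the definition of $Z^1$ lie in the fiber of $O$, are within $4r$ of $a$, and are at least $r$ apart.

The mean $\bar B(\xi,a)$ of $a+u$ is therefore continuous and lies within $5r$ of $a$. So $\|a+u-\bar B\|\le10r$. Since $u$ and $u'$ have the same law,
$$\mathbb E\|a+u-\bar B\|\ge\tfrac12\mathbb E\|u-u'\|\ge r/4.$$
Hence $a+u$ is $r$-spread, and $(\xi,a+u)\in O$ almost surely. By hypothesis,
$$\Psi(\xi,a)=\Phi\big(H(\xi,\bar B),\bar B\big)$$
is defined on the closed set $\kappa(Z^1)$. It is continuous, it has no zero, and $\|\Psi-a\|\le M$ for some $M$. As $\|\Psi\|\to\infty$ with $\|a\|$, there is $\delta\in(0,1)$ such that $\|\Psi\|\ge2\delta$ on $\kappa(Z^1)$.

*Step 3: remove the remaining zeros.* By Tietze's theorem, extend $\Psi$ to $\Xi\times\mathbb R^D$, keeping $\|\Psi-a\|\le M$. The compact set
$$Y=\kappa(Z^0)\cap\{\|a\|\le M+1\}$$
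has dimension less than $D$. By (D2) and Tietze's theorem, there is a continuous $\Delta$ on $\Xi\times\mathbb R^D$ with $\|\Delta\|\le\delta$ such that $\Psi+\Delta$ has no zero on $Y$.

This map has no zero on $\kappa(Z^1)$, where $\|\Psi\|\ge2\delta$. It has none on $\kappa(Z^0)\setminus Y$, where $\|\Psi\|>1$. So $(\Psi+\Delta)\circ\kappa$ has no zero on $Z$, and it differs from $B$ by at most $M+\delta+2r$. This contradicts the assumption that $Z$ is essential. ∎
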